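# A Short Proof of the Generalization Penalty Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the bound of Forouzesh and Thiran on the generalization penalty between two mini-batches. The sum of the two expected penalties splits into two scalar deviations. One application of Jensen's inequality bounds an exponential moment of each, and a Gaussian average of that bound yields the theorem. No PAC-Bayesian theorem or tail estimate is quoted. The argument covers every loss with values in $[0,1]$ and gives slightly better constants than the original. It also bounds the average penalty over any number of batches in terms of their average gradient disparity.

## 1 Introduction

Deciding when to stop training a neural network usually costs a validation set, which is hard to spare when labels are scarce or unreliable. Forouzesh and Thiran [1] proposed to monitor instead the distance between the gradients of two training mini-batches, which they call *gradient disparity*.

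Their justification compares two possible outcomes of one step of gradient descent. A step on a batch $S_1$ leads to parameters $w_1$, and a step on a batch $S_2$ leads to $w_2$. The *generalization penalty* $\mathcal R_2$ is the extra loss on $S_2$ incurred at $w_1$ compared with $w_2$, and $\mathcal R_1$ is defined symmetrically. Theorem 1 of [1] bounds the sum of the expected penalties through the KL-divergences between randomized versions of $w_1$ and $w_2$. Under Gaussian randomization, these divergences are proportional to the squared gradient disparity.

We prove this theorem, under the same assumptions, from the inequality

$$\mathbb E\left[e^{\lambda\Delta-K}\right]\le e^{\lambda^2/(2n)}\qquad\text{for all }\lambda\in\mathbb R .$$

Here $\Delta$ is one expected penalty minus its population counterpart, $K$ is the corresponding divergence, and $n$ is the batch size. The exponent is linear in the loss, so averages over predictors pass through it directly. The square needed for the final bound appears only at the end, when we average over $\lambda$. The complete proof is in Appendices B and C.

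## 2 Related Work

The proof in [1], which is the only published proof of the theorem that we know, adapts an argument of McAllester [2]. It begins with a supremum involving the squared deviation between two random predictors. Handling this quantity takes an independent copy of one predictor and three applications of Jensen's inequality. The proof also invokes Hoeffding's tail bound and converts it back into an exponential moment by a worst-case density argument.

The theorem can also be deduced from general PAC-Bayesian bounds, whose proofs then carry the work. One can apply the bounds of Seeger [3] or Maurer [4] to both posteriors and finish with Pinsker's inequality. This route is longer, although it gives a better coefficient for the divergence. Hellström and Durisi [5] prove a bound for sub-Gaussian losses which, applied to the centered loss of Appendix C, has the same constants as ours. They square the deviation of each predictor first, so the posterior average must be moved through both an exponential and a square.

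The tools we use are all known. The moment estimate is Hoeffding's lemma [6], and our Jensen step is the elementary half of the Donsker–Varadhan formula [7]. Averaging over a Gaussian parameter is the method of mixtures [8, 9]. Kuzborskij and Szepesvári [10] brought that method to PAC-Bayesian analysis, and we follow their order of changing measure first and mixing second. Chugg et al. [11] develop such mixtures for time-uniform bounds. Learning the prior on another part of the sample appears in [12, 13], and Catoni [14] studies bounds that compare two posteriors. Wu et al. [15] subtract a multiple of the prior's average loss from the loss, and our centering is the case where that multiple is one.

**Summary of Comparison to Related Work.** Our contribution is to reduce the two-batch theorem to the most basic case of the mixture argument of [10]. Table 1 lists what each route needs once the results it quotes are unfolded. The saving over [1] is substantial, while the saving over a derivation from [5] is one convexity step.

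*Table 1: Ingredients needed for each batch. All routes also use Markov's inequality and a union bound.*

| Route | Estimate for a fixed predictor | Treatment of the square | Jensen steps |
|---|---|---|---|
| Proof in [1] | Hoeffding's tail bound | Worst-case density, then integration | 3 |
| From [3, 4] | Binomial sum | Pinsker's inequality | 2 per posterior |
| From [5] | Hoeffding's lemma | Gaussian integral, before averaging over predictors | 2 |
| This paper | Hoeffding's lemma | Gaussian integral, after averaging over predictors | 1 |

## 3 Generalization Penalty

Let $D$ be a distribution on labeled examples $z=(x,y)$, and let $h_w$ be a classifier with parameters $w\in\mathbb R^d$. We write $\ell(w,z)\in[0,1]$ for the loss of $h_w$ on $z$, assumed jointly measurable. In [1] this is the 0-1 loss. The population loss and the loss on a batch $S$ are

$$L(w)=\mathbb E_{z\sim D}[\ell(w,z)],\qquad L_S(w)=\frac1{|S|}\sum_{z\in S}\ell(w,z).$$

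For $i\in\{1,2\}$, the batch $S_i$ consists of $m_i$ i.i.d. examples from $D$. Updating the current parameters on $S_i$ and randomly perturbing the result gives a *posterior* $Q_i$, which is a random probability distribution on $\mathbb R^d$. As in [1], $Q_i$ is measurable with respect to a $\sigma$-field $\mathcal G_i$, where $\mathcal G_1$ is independent of $S_2$ and $\mathcal G_2$ is independent of $S_1$. We use only the following consequence:

$$Q_1\text{ is independent of }S_2,\qquad Q_2\text{ is independent of }S_1. \tag{1}$$

Write $Q[\varphi]=\int\varphi\,dQ$. The divergence $\mathrm{KL}(Q\|Q')$ equals $Q[\ln(dQ/dQ')]$ if $Q\ll Q'$, and is $+\infty$ otherwise. The expected penalties, given the batches, are

$$\overline{\mathcal R}_1=Q_2[L_{S_1}]-Q_1[L_{S_1}],\qquad \overline{\mathcal R}_2=Q_1[L_{S_2}]-Q_2[L_{S_2}].$$

These are denoted by $\mathbb E[\mathcal R_1]$ and $\mathbb E[\mathcal R_2]$ in [1].

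**Theorem 1.** *Assume (1), and let $m_1,m_2>2$ and $\delta\in(0,1]$. With probability at least $1-\delta$,*

$$\overline{\mathcal R}_1+\overline{\mathcal R}_2\le
\sqrt{\frac{2\,\mathrm{KL}(Q_2\|Q_1)+2\ln\frac{2\sqrt{m_2}}{\delta}}{m_2-1}}
+\sqrt{\frac{2\,\mathrm{KL}(Q_1\|Q_2)+2\ln\frac{2\sqrt{m_1}}{\delta}}{m_1-1}} . \tag{2}$$

*In particular, the bound of [1, Theorem 1] holds on the same event:*

$$\overline{\mathcal R}_1+\overline{\mathcal R}_2\le
\sqrt{\frac{2\,\mathrm{KL}(Q_2\|Q_1)+2\ln\frac{2m_2}{\delta}}{m_2-2}}
+\sqrt{\frac{2\,\mathrm{KL}(Q_1\|Q_2)+2\ln\frac{2m_1}{\delta}}{m_1-2}} . \tag{3}$$

A single penalty can be large simply because one posterior has a lower population loss than the other. That difference enters the two penalties with opposite signs. Their sum therefore consists only of sampling fluctuations, one for each batch, and these are what the proof controls.

## 4 Gradient Disparity

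In practice, [1] averages over $s\ge2$ batches $S_1,\dots,S_s$. Suppose that each consists of $n\ge2$ i.i.d. examples from $D$. Let $g_i$ be the gradient of the surrogate training loss on $S_i$ at the current parameters $w$, and let $\gamma>0$ be the learning rate. For the posteriors $Q_i=\mathcal N(w-\gamma g_i,\sigma^2I)$,

$$\mathrm{KL}(Q_i\|Q_j)=\frac{\gamma^2}{2\sigma^2}\,\mathcal D_{i,j}^2,\qquad\text{where }\ \mathcal D_{i,j}=\|g_i-g_j\|_2 . \tag{4}$$

The average gradient disparity and the average penalty are

$$\overline{\mathcal D}=\frac1{s(s-1)}\sum_{i\ne j}\mathcal D_{i,j},\qquad
\overline{\mathcal R}=\frac1{s(s-1)}\sum_{i\ne j}\big(Q_j[L_{S_i}]-Q_i[L_{S_i}]\big).$$

The moment bound behind Theorem 1 can be averaged over pairs of batches. This relates the two averages with no cost in $s$.

**Corollary 1.** *Suppose that $Q_j$ is independent of $S_i$ whenever $i\ne j$, and let $\delta\in(0,1]$. With probability at least $1-\delta$,*

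$$\overline{\mathcal R}\le\frac1{\sqrt{n-1}}\left(\frac\gamma\sigma\,\overline{\mathcal D}+\sqrt{2\ln\Big(1+\frac{\sqrt n}{\delta}\Big)}\right).$$

## 5 Discussion and Final Remarks

The proof of Theorem 1 uses only the boundedness of the loss and the independence assumptions. We close with three comments on its scope.

**Optimizer.** The update rule plays no role in Theorem 1. It enters only when the divergences are evaluated, as in (4).

**Independence.** Assumption (1) is inherited from [1]. It holds for independent fresh batches, but can fail if the batches have already influenced the current parameters. We make no claim about that case, or about the re-scaled gradients used in the experiments of [1].

**Batch Size.** The batch size can be removed from the logarithm at the price of a larger leading constant. Taking the Gaussian variance in Appendix C to be $n/2$ instead of $n-1$ replaces each term of (2) by $2\sqrt{(K+\ln(2\sqrt2/\delta))/n}$, where $K$ and $n$ are that term's divergence and batch size.

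## A Organization of the Appendix

- Appendix B recalls Hoeffding's lemma with its standard proof.
- Appendix C proves Theorem 1.
- Appendix D proves Corollary 1, which is not needed for the theorem.

## B Additional Lemma

**Lemma 1 (Hoeffding [6]).** *If $|X|\le1$, then $\mathbb E[e^{t(X-\mathbb E X)}]\le e^{t^2/2}$ for all $t\in\mathbb R$.*

*Proof.* The function $\psi(t)=\ln\mathbb E[e^{tX}]$ satisfies $\psi(0)=0$, $\psi'(0)=\mathbb EX$ and

$$\psi''(t)=\frac{\mathbb E[X^2e^{tX}]}{\mathbb E[e^{tX}]}-\psi'(t)^2\le1 .$$

Hence $\psi(t)\le t\,\mathbb EX+t^2/2$. ∎

## C Proof of Theorem 1

*Proof.* Set

$$\Delta_1=\overline{\mathcal R}_1+Q_1[L]-Q_2[L],\qquad \Delta_2=\overline{\mathcal R}_2+Q_2[L]-Q_1[L],$$

so that $\overline{\mathcal R}_1+\overline{\mathcal R}_2=\Delta_1+\Delta_2$. To bound $\Delta_2$, write $n=m_2$ and $K=\mathrm{KL}(Q_2\|Q_1)$. Then $\Delta_2=Q_2[f]$, where

$$f(w)=L(w)-L_{S_2}(w)-Q_1[L-L_{S_2}].$$

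Fix $\lambda\in\mathbb R$. If $K<\infty$, the density $\rho=dQ_2/dQ_1$ is positive $Q_2$-almost surely, and Jensen's inequality gives

$$e^{\lambda\Delta_2-K}=e^{Q_2[\lambda f-\ln\rho]}\le Q_2\big[e^{\lambda f}/\rho\big]\le Q_1\big[e^{\lambda f}\big]. \tag{5}$$

If $K=\infty$, the left side is zero, so it is still at most the right side.

Condition on $Q_1$. By (1), the examples in $S_2$ remain i.i.d. with law $D$. For fixed $w$, $f(w)$ is then the centered average of the $n$ independent variables

$$Q_1[\ell(\cdot,z)]-\ell(w,z)\in[-1,1],\qquad z\in S_2 .$$

Lemma 1 with $t=\lambda/n$, applied to each of them, gives $\mathbb E[e^{\lambda f(w)}\mid Q_1]\le e^{\lambda^2/(2n)}$. Taking expectations in (5) and using Tonelli's theorem, we obtain

$$\mathbb E\left[e^{\lambda\Delta_2-K}\right]\le e^{\lambda^2/(2n)} . \tag{6}$$

Now average (6) over $\lambda\sim\mathcal N(0,n-1)$. Under this law, $e^{\lambda x}$ has mean $e^{(n-1)x^2/2}$, and $e^{\lambda^2/(2n)}$ has mean $(1-\frac{n-1}{n})^{-1/2}=\sqrt n$. By Tonelli's theorem again,

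$$\mathbb E\left[e^{(n-1)\Delta_2^2/2-K}\right]\le\sqrt n . \tag{7}$$

Markov's inequality shows that, with probability at least $1-\delta/2$,

$$\frac{n-1}{2}\,\Delta_2^2\le K+\ln\frac{2\sqrt n}{\delta}.$$

On this event $\Delta_2$ is at most the first square root in (2). Exchanging the indices bounds $\Delta_1$ by the second square root with the same probability, and a union bound proves (2). Since $\sqrt{m_i}\le m_i$ and $m_i-1>m_i-2>0$, inequality (3) follows. ∎

## D Proof of Corollary 1

*Proof.* For $i\ne j$, let

$$\Delta_{i,j}=Q_i[L-L_{S_i}]-Q_j[L-L_{S_i}],\qquad W_{i,j}=e^{(n-1)\Delta_{i,j}^2/2-\mathrm{KL}(Q_i\|Q_j)} .$$

The population losses cancel between $(i,j)$ and $(j,i)$, so the average of the $\Delta_{i,j}$ is $\overline{\mathcal R}$. By (4), we have $(n-1)\Delta_{i,j}^2=\gamma^2\mathcal D_{i,j}^2/\sigma^2+2\ln W_{i,j}$, and therefore

$$\sqrt{n-1}\,\Delta_{i,j}\le\frac\gamma\sigma\,\mathcal D_{i,j}+\sqrt{2\ln(1+W_{i,j})}.$$

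The function $x\mapsto\sqrt{2\ln(1+x)}$ is concave and increasing on $[0,\infty)$. Writing $\overline W$ for the average of the $W_{i,j}$, we get

$$\sqrt{n-1}\;\overline{\mathcal R}\le\frac\gamma\sigma\,\overline{\mathcal D}+\sqrt{2\ln(1+\overline W)} .$$

The derivation of (7) is valid for $n\ge2$ and applies to each pair, so $\mathbb E[\overline W]\le\sqrt n$. By Markov's inequality, $\overline W\le\sqrt n/\delta$ with probability at least $1-\delta$. ∎
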